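# The Learning Curve of Consistency-Based LLM Cascades under a Long-Term Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

A consistency-based LLM cascade decides whether to stop, re-query or switch models by checking which of its responses agree. We determine how much accuracy is lost, in the worst case, when such a policy is learned from $m$ labelled questions. We assume free-form answers, independent re-queries, and a fixed number $K$ of (LLM, prompt) options with prices $c_1\le\dots\le c_K$. A hard budget averaging $B\ge 3c_1$ per question is shared over a long deployment. For large $m$, the minimax loss against the best consistency-based policy is

$$\Theta_K\big(\min\{1,B/T\}\big),\qquad T=\min_{1\le s\le K}(\log m)^{1+2/s}(c_1\cdots c_s)^{1/s}.$$

For one model the loss therefore decays like $1/\log^3 m$. The main tool is a low-rank expansion: the laws of the agreement pattern of $N$ responses per option all lie close to one linear space of dimension $\exp(O_K(N^{K/(K+2)}))$. The expansion also shows that the pattern redundancy of i.i.d. sources is $\Theta(N^{1/3})$, removing the polylogarithmic gap in earlier bounds. The results are statistical, and we do not claim an efficient algorithm.

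## 1 Introduction

Users of large language models (LLMs) can choose among models and prompts at very different prices, and they usually cannot verify the answers. They can, however, ask again and see whether the responses agree. The TREACLE framework of Zhang et al. [1] turns this into a learning problem. Responses to labelled questions are logged, and a policy is trained to map the history of agreements to the next action. The policy is then deployed under one budget shared by all questions.

Zhang et al. measure how many samples their policy needs, and they list the cost of collecting training data as a limitation. Their theory takes the response distributions as given. This leaves a basic question: ***How close to the best consistency-based cascade can any learner get with $m$ labelled questions?***

Two features make the question difficult. Free-form answers can agree in superpolynomially many ways. A shared budget also lets the best policy query a few questions very deeply, so no horizon is fixed in advance.

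This paper makes the following contributions. All constants depend on the number $K$ of options, and $m$ is assumed large.

- **The minimax learning curve.** With independent re-queries, fixed prices, an average budget $B\ge3c_1$ and a long deployment, the loss is $\Theta(\min\{1,B/T\})$ for the quantity $T$ in the abstract. The bounds match in $m$, in $B$ and in every price.
- **A threshold on learnable depth.** Suppose instead that spending is capped on each question. If the cap is a small multiple of $T$, the loss is polynomially small in $m$. If it is a large multiple of $T$, the worst-case loss is at least $1/4$.
- **A low-rank expansion for agreement patterns.** With $N$ responses per option there are $\exp(\Theta(N^{K/(K+1)}))$ count states, but their laws have approximate rank $\exp(O(N^{K/(K+2)}))$. The exponent has no logarithmic factor. For $K=1$ this sharpens known bounds on pattern compression and profile maximum likelihood.

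We discuss related work (§2), state the problem (§3) and describe the learner (§4). The results (§5) and conclusions (§6) follow. Proofs are in the appendix.

## 2 Related Work

TREACLE [1] is the source of our problem. It builds on cascades [2, 3] and self-consistency [4]. Its analysis gives an ordering rule when a correctness oracle is available, and supports stopping at the first agreement when wrong answers rarely repeat. We allow wrong answers to repeat arbitrarily.

Later theory studies Bayesian stopping from answer counts given prior information [5], and sequential choice among LLMs for binary classification [6]. Active hypothesis testing [7] studies planning when the outcome distributions are known. Conformal cascades [8] use calibration data to guarantee accuracy for a threshold rule. We know of no earlier matching bounds on the training data needed to compete with all consistency-based policies.

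**Table 1: Scope of the closest work.**

| | Free-form answers | Several priced options | Matching bounds on training size |
|---|:-:|:-:|:-:|
| TREACLE [1] | ✓ | ✓ | ✗ |
| Bayesian stopping [5] | ✓ | ✗ | ✗ |
| Two-LLM policy [6] | ✗ | ✓ | ✗ |
| This paper | ✓ | ✓ | ✓ |

The closest mathematics concerns patterns and profiles of samples from one distribution. Orlitsky, Santhanam and Zhang [9] placed the worst-case pattern redundancy between orders $N^{1/3}$ and $N^{1/2}$. Acharya et al. [10, 11] showed that the average and worst-case redundancies are $N^{1/3}$ up to polylogarithmic factors. Han and Shiragur [13] used covers of profile laws to improve the analysis of profile maximum likelihood [12].

We borrow several ideas. Our packing is a multi-option version of the one in [10]. Grouping probabilities on a square-root scale and matching their moments follows [14, 15]. Lemma 1 adapts the bounds on permanents and elementary symmetric polynomials of Han and Niles-Weed [16]. The estimator is Yatracos's [17]. The new step is to replace covers by a graded family of linear spaces, whose dimensions can be combined without logarithmic loss.

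## 3 Problem Statement

There are $K$ (LLM, prompt) options with prices $0<c_1\le\dots\le c_K$. A *question* is a tuple $Q=(z,p_1,\dots,p_K,y)$. Here $z\in[J]$ is a visible context, such as a quantized embedding. Each $p_k$ is a distribution on a countably infinite answer set, and $y$ is the correct answer. Querying option $k$ costs $c_k$ and returns an independent draw from $p_k$.

An *environment* $\mathcal E$ is any distribution over questions. Errors may therefore be correlated across options and re-queries through the question.

**Policies.** A policy sees $z$, the options it has queried, and which of their responses are equal. It may query any option, return any response received so far, or abstain, and it may randomize. Abstaining counts as an error. A policy is *$t$-capped* if it never spends more than $t$ on a question.

**Deployment.** As in [1], a strategy answers $n$ questions, and its total spending must be at most $nB$ on every trajectory. The questions are i.i.d. from $\mathcal E$. The strategy may adapt across questions, but receives no correctness feedback. Its accuracy is the expected fraction of correct answers. Let $\mathrm{OPT}(\mathcal E)$ be the supremum of this accuracy when $\mathcal E$ is known.

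**Learning.** The learner first receives $m$ i.i.d. training questions. It may query them freely and is told which responses are correct. It then chooses a deployment strategy. The minimax loss is

$$R=\inf_{\text{learner}}\ \sup_{\mathcal E}\ \big(\mathrm{OPT}(\mathcal E)-\mathbb E[\text{accuracy of the learner}]\big).$$

Logarithms are natural. Throughout,

$$L=\log\frac mJ,\qquad T=\min_{1\le s\le K}L^{1+2/s}(c_1\cdots c_s)^{1/s}.\tag{1}$$

In particular $T\le c_1L^3$. The abstract and introduction describe the case $J=1$.

## 4 Proposed Framework

Fix $N=(N_1,\dots,N_K)$ and draw $N_k$ responses from option $k$. Each answer then has a count vector in $\mathbb Z_{\ge0}^K$.

**Definition 1.** The *profile* $\varphi$ is the multiset of nonzero count vectors of the wrong answers. The correct answer has count vector $N-\sum\varphi$. Let $\mathcal S_N$ be the finite set of profiles and $P_Q$ the law of $\varphi$. Put

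$$M=M(N)=\max_{S\subseteq[K]}\Big(\prod_{k\in S}N_k\Big)^{1/(|S|+2)}.$$

Thus $M\ge1$ and $N_k\le M^3$ for every $k$.

The learner has one parameter, a cap $t$.

**Logging.** Set $N_k=\lfloor t/c_k\rfloor$ and store the *record* $(z,\varphi)$ of each training question.

**Estimation.** Take the spaces $V_D$ of Proposition 1 below with $\gamma=1/2$. Let $D_0=\lceil L/(2\log2)\rceil$ and $U=\mathbb R^J\otimes(V_0+\dots+V_{D_0})$. Consider the sets of records $\{u>0\}$ for $u\in U$. Choose an environment $\hat{\mathcal E}$ that minimizes, to within $1/m$, the largest difference between the probability of such a set and its empirical frequency.

**Planning.** Let $\varepsilon=B/t$, and suppose $\varepsilon<1/4$. Choose the $t$-capped policy that is most accurate in $\hat{\mathcal E}$ among those with expected cost at most $(1-2\varepsilon)B$ in $\hat{\mathcal E}$. Run it on each question, halting if the next query would exceed the total budget.

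**Design choices and justifications.**

***(1) Why can so many states be learned from few questions?*** When all $N_k$ equal $N$, counting profiles gives the exponent $N^{K/(K+1)}$. The approximate span of their laws is much smaller.

**Proposition 1.** For every $K$ and $\gamma\in(0,1)$ there is a constant $C$ with the following property. For every $N$ there are subspaces $V_0,V_1,\dots$ of $\mathbb R^{\mathcal S_N}$ such that every $P_Q$ can be written as $\sum_Dv_D$ with $v_D\in V_D$, and

$$\sum_{D\ge0}2^{-\gamma D}\dim V_D\le e^{CM},\qquad \sum_{D\ge0}2^{D}\|v_D\|_1\le e^{CM}.\tag{2}$$

***(2) How deep a policy can the log evaluate?*** The log supports dimensions up to roughly $m/J$. Solving $M\approx L$ for the cap gives $T$.

**Proposition 2.** There are $\kappa\in(0,1)$ and $L_0$, depending only on $K$, such that the following holds when $L\ge L_0$ and $t\le\kappa T$. There is a random variable $\xi$ with $\mathbb E\xi\le e^{-L/4}$ such that, simultaneously for all $t$-capped policies, the accuracies in $\mathcal E$ and $\hat{\mathcal E}$ differ by at most $\xi$ and the expected costs differ by at most $t\xi$.

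***(3) Could another learner go deeper?*** A constant factor more spending already distinguishes more kinds of question than the training set contains.

**Proposition 3.** There are $C_0$ and $L_0$, depending only on $K$, such that for $L\ge L_0$ there is a family $\Omega$ of at least $e^{2L}$ tuples $(p_1,\dots,p_K)$ with these properties.

1. All tuples are supported on the same $O(L)$ answers.
2. Two fixed answers $a,b$ are the two most likely answers of every option. Option 1 favours $a$, and all other options favour $b$.
3. There is a non-adaptive test of cost at most $C_0T$ that sees only agreements. For each tuple, with probability at least $0.98$, it identifies the tuple, a response equal to $a$, and a response equal to $b$.

## 5 Results

### 5.1 The learning curve

**Theorem 1 (long-term budget).** For every $K$ there is a constant $C$ such that, for all prices, if $L\ge C$, $B\ge3c_1$ and $n\ge L^{12}$, then

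$$\frac1C\min\Big\{1,\frac BT\Big\}\ \le\ R\ \le\ C\min\Big\{1,\frac BT\Big\}.$$

**Theorem 2 (per-question budget).** Replace the total budget by a cap $t$ on each question, for both the learner and the benchmark. For every $K$ there is a constant $C$ such that, if $L\ge C$, the minimax loss is at most $2(m/J)^{-1/4}$ when $t\le T/C$, and at least $1/4$ when $t\ge CT$.

The following observations are under the assumptions of Theorem 1.

- ***Observation 1: One log serves all prices and budgets.*** The learner uses at most $L^3$ responses per option and training question, whatever the prices. The estimate $\hat{\mathcal E}$ does not depend on $B$.

- ***Observation 2: Labels are the bottleneck.*** The lower bound holds even if the learner is told the exact response distributions of every training and deployment question. It uses environments in which the correct answer is always among each option's two most likely answers. For $K\ge2$, it is also the most likely answer of some option.

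- ***Observation 3: The cheap options set the rate.*** Equation (1) is equivalent to $\prod_k\max\{1,T/(Lc_k)\}=L^2$. A new option priced at $T/L$ or more leaves $T$ unchanged, while a cheaper one lowers it. With equal prices $c$, the rate is $\min\{1,B/(cL^{1+2/K})\}$.

- ***Observation 4: The slow rate needs many possible answers.*** If every question is known to have at most $A$ possible answers and $n\ge m$, the loss is $O_{K,A}\big((B/c_1)(m/J)^{-1/(KA+6)}\big)$. This is shown at the end of Appendix B.

### 5.2 Consequences outside cascades

Let $p(\varphi)$ be the probability that $N$ i.i.d. samples from a discrete distribution $p$ have the multiset of counts $\varphi$.

**Corollary 1.**

(a) The worst-case pattern redundancy $\log\sum_\varphi\sup_pp(\varphi)$ and the average pattern redundancy are both $\Theta(N^{1/3})$.

(b) Let $F$ be a real-valued property on a class $\mathcal P$ of distributions. Suppose some function of $\varphi$ estimates $F$ to within $\alpha$, with failure probability at most $\delta\in(0,1]$ for every $p\in\mathcal P$. Let $p_\varphi$ maximize $p(\varphi)$ over $\mathcal P$. Then for every $\gamma\in(0,1)$ and $p\in\mathcal P$,

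$$\mathbb P_p\big(|F(p_\varphi)-F(p)|>2\alpha\big)\le\delta^{1-\gamma}\exp(C_\gamma N^{1/3}).$$

The best earlier bounds we know have polylogarithmic factors in (a) [10, 11], and the exponent $N^{1/3+\gamma}$ in (b) [13].

## 6 Conclusions

In this model, the training set determines a learnable depth $T$. Policies that spend at most a small multiple of $T$ per question can all be evaluated at once. In the worst case, the gain from spending a large multiple of $T$ cannot be learned. A shared budget allows such spending on a fraction of order $B/T$ of the questions, and that fraction is the minimax loss.

**Limitations.** The rates are asymptotic and worst-case, and particular tasks may be much easier. We do not track the dependence on $K$ or bound the running time. Random response lengths and continuous embeddings are outside the model. We report no experiments.

**Broader impact.** The results indicate how deeply a cascade can be trained from a given labelled set without assumptions on how models err.

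# Appendix

## A Why do profile laws have low rank?

Constants in this section depend only on $K$ and $\gamma$. Options with $N_k=0$ can be dropped, so assume all $N_k\ge1$.

**Setup.** Let $\mathcal X=\mathbb Z_{\ge0}^K$. Let $\mathfrak B$ be the complex $\ell^1$ space on finite multisets of nonzero vectors of $\mathcal X$. Convolution under multiset union makes $\mathfrak B$ a commutative Banach algebra. Its unit is the point mass at the empty multiset.

For $f\in\ell^1(\mathcal X)$, let $[f]\in\mathfrak B$ put mass $f(x)$ on $\{x\}$ for $x\ne0$, and mass $f(0)$ on the empty multiset. If independent count vectors have laws $f_a$, then the multiset of the nonzero ones has law $\prod_a[f_a]$. Write

$$f_\lambda(x)=\prod_ke^{-\lambda_k}\lambda_k^{x_k}/x_k!.$$

For a positive probability vector $g$, put $\langle u,v\rangle_g=\sum_xu(x)\overline{v(x)}/g(x)$. Cauchy–Schwarz gives $\|u\|_1\le\|u\|_g$.

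Say that a family $\mathcal F\subseteq\mathfrak B$ has *size at most $S$* if there are subspaces $V_D\subseteq\mathfrak B$ such that every member has an expansion satisfying (2), with $S$ in place of $e^{CM}$. Two rules follow.

- **Unions.** Size bounds add. Take the sum of the spaces of each degree.
- **Products.** Size bounds multiply for $\{PP':P\in\mathcal F,\ P'\in\mathcal F'\}$. Take $V''_D=\sum_i\operatorname{span}(V_iV'_{D-i})$ and $v''_D=\sum_iv_iv'_{D-i}$.

Let $\beta=10^{-4}$. Fix $w\in(0,1/16)$ so small that

$$(1-2w)^{-K}\le1+\beta,\qquad(1-16w)^{-K}\le2,\qquad w^2\le\frac1{64K}.$$

For $j\in\mathcal X$, *cell $j$* is the box $\prod_k[w^2j_k^2,\ w^2(j_k+1)^2)$. We bound the size contributed by each cell and then combine the cells.

### A.1 Forgetting labels cancels perturbations

**Lemma 1.** Let $g$ be a positive probability vector on $\mathcal X$. Let $u_1,\dots,u_\nu$ be complex vectors, each with entries summing to zero. If

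$$\sigma^2:=\Big\|\sum_au_a\Big\|_g^2+\sum_a\|u_a\|_g^2\le\frac{\nu}{15},$$

then $\big\|\prod_a[g+u_a]\big\|_1\le\sqrt2$.

*Proof.* Let $\Sigma$ be the average of $\bigotimes_a(g+u_a)$ over all orders of the factors. The product in the lemma is the image of $\Sigma$ under the map that forgets order and zeros. Its norm is therefore at most $\|\Sigma\|_1\le\|\Sigma\|_{g^{\otimes\nu}}$.

Put $G_{ab}=\langle u_a,u_b\rangle_g$, so that $\langle g+u_a,g+u_b\rangle_g=1+G_{ab}$. Let $Z$ be a circular complex Gaussian vector with covariance $G$. Let $e_\ell$ be the elementary symmetric polynomial of degree $\ell$. Expanding the permanent and applying Wick's formula gives

$$\|\Sigma\|^2_{g^{\otimes\nu}}=\frac{\operatorname{per}(1+G_{ab})}{\nu!}=\sum_{\ell=0}^\nu\frac{(\nu-\ell)!}{\nu!}\sum_{|A|=|A'|=\ell}\operatorname{per}G_{A,A'}=\sum_{\ell=0}^\nu\frac{\mathbb E|e_\ell(Z)|^2}{\ell!\binom\nu\ell}.$$

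Let $W^2=|\sum_aZ_a|^2+\sum_a|Z_a|^2$. We use $|1+v|^2\le\exp(2\operatorname{Re}v+|v|^2)$. For $|\zeta|=\rho$ it gives

$$\Big|\prod_a(1+\zeta Z_a)\Big|^2\le\exp\Big(2\rho\Big|\sum_aZ_a\Big|+\rho^2\sum_a|Z_a|^2\Big)\le e^{1+\rho^2W^2}.$$

For $\ell\ge1$, Cauchy's estimate at $\rho=\sqrt\ell/W$ yields $|e_\ell(Z)|^2\le(e^2W^2/\ell)^\ell$.

A circular Gaussian $Y$ has $\mathbb E|Y|^{2\ell}=\ell!\,(\mathbb E|Y|^2)^\ell$. Minkowski's inequality then gives $\mathbb EW^{2\ell}\le\ell!\,\sigma^{2\ell}$. Since $\binom\nu\ell\ge(\nu/\ell)^\ell$, the $\ell$-th term of the sum is at most $(e^2\sigma^2/\nu)^\ell\le2^{-\ell}$. The sum is at most 2. ∎

### A.2 A crowded cell has small size

**Lemma 2.** For every cell and every $\nu\ge1$, the products $\prod_{a=1}^\nu[f_{\lambda_a}]$ with all $\lambda_a$ in that cell form a family of size at most $\exp(O(\log^{K+1}(2\nu)))$.

*Proof.* Let $\mu$ be the upper corner of the cell, and write $\|\cdot\|_\mu$ for $\|\cdot\|_{f_\mu}$. For $\lambda$ in the cell put $\theta_k=(\lambda_k-\mu_k)/\sqrt{\mu_k}$, so $|\theta_k|\le2w$. The Poisson–Charlier expansion is

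$$f_\lambda=\sum_{r\in\mathcal X}\theta^rh_r,\qquad h_0=f_\mu.$$

Because $\langle f_\lambda,f_{\lambda'}\rangle_\mu=e^{\theta\cdot\theta'}$, the $h_r$ are orthogonal and $\|h_r\|_\mu^2=1/r!\le1$. In particular, the entries of $h_r$ sum to zero for $r\neq0$. The pointwise supremum $f^+$ of $f_\lambda$ over the cell satisfies

$$\|f^+\|_1\le\|f^+\|_\mu\le(1-2w)^{-K}\le1+\beta.$$

Write $f_a=f_{\lambda_a}$. Set $\eta=\beta/\nu$ and $r_0=\lceil\log_2(10/\eta^2)\rceil$. Define

$$\tau_a(\zeta)=\sum_{|r|>r_0}\zeta^{|r|}\theta_a^rh_r.$$

For $|\zeta|\le4$ we have $\|\tau_a(\zeta)\|_\mu\le2^{-r_0}(1-16w)^{-K}\le\eta^2/5$.

*Step 1: a short list of reference laws.* For $|r|\le r_0$, round the moments $\nu^{-1}\sum_a\theta_a^r\in[-1,1]$ down to a grid of mesh $\eta^2/(2(r_0+1)^K)$. This divides the tuples $(\lambda_a)$ into $\exp(O(\log^{K+1}(2\nu)))$ classes. By the union rule, it suffices to treat one class.

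Let $\bar f=\nu^{-1}\sum_af_a$. Let $f^*$ be the same average for a fixed representative of the class. Then $\|\bar f-f^*\|_\mu\le\eta^2/2+2\eta^2/5\le\eta^2$. Put

$$g=(1-\eta)f^*+\eta f_\mu.$$

This law depends only on the class, and $\|\cdot\|_g\le\eta^{-1/2}\|\cdot\|_\mu$.

Since $f^*\le g/(1-\eta)$, we have $\|f^*-g\|_g^2\le(1-\eta)^{-1}-1\le2\eta$. Hence

$$\Big\|\sum_a(f_a-g)\Big\|_g\le\nu\big(\sqrt{2\eta}+\eta^{3/2}\big)\le2\sqrt{\beta\nu}.\tag{3}$$

Next use $f_a\le f^+$ and $\bar f\le g/(1-\eta)+|\bar f-f^*|$. With Cauchy–Schwarz they give

$$\frac1\nu\sum_a\|f_a-g\|_g^2\le\sum_x\frac{f^+\bar f}{g}-1\le\frac{\|f^+\|_1}{1-\eta}+\frac{\|f^+\|_\mu\,\eta^2}{\eta}-1\le5\beta.\tag{4}$$

*Step 2: an analytic deformation.* Define

$$u_a(\zeta)=\zeta\big(f_a-g-\tau_a(1)\big)+\tau_a(\zeta),\qquad \Phi(\zeta)=\prod_a[g+u_a(\zeta)]=\sum_D\zeta^Dv_D.$$

Then $\Phi(1)=\prod_a[f_a]$, and the entries of each $u_a(\zeta)$ sum to zero. For $|\zeta|=4$, the vector $u_a(\zeta)$ differs from $\zeta(f_a-g)$ by at most $\eta^{3/2}$ in $\|\cdot\|_g$. By (3) and (4),

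$$\Big\|\sum_au_a(\zeta)\Big\|_g^2+\sum_a\|u_a(\zeta)\|_g^2\le(81+100)\beta\nu\le\frac\nu{15}.$$

Lemma 1 and Cauchy's estimate give $\|v_D\|_1\le\sqrt2\cdot4^{-D}$. Thus $\sum_D2^D\|v_D\|_1\le3$.

*Step 3: dimensions.* Give weight 1 to the generators $g$ and $h_r$ with $|r|\le r_0$. Give weight $|r|$ to each remaining $h_r$. The vector $f_a-g-\tau_a(1)$ is a combination of generators of weight 1.

Let $V_D$ be the span of the elements $[g]^{\nu-\ell}[b_1]\cdots[b_\ell]$, where $\ell\le\nu$ and $b_1,\dots,b_\ell$ are generators of total weight $D$. Then $v_D\in V_D$. Each multiset of generators contributes at most one spanning element, so

$$\sum_D2^{-\gamma D}\dim V_D\le(1-2^{-\gamma})^{-(r_0+1)^K-1}\prod_{r\ne0}(1-2^{-\gamma|r|})^{-1}=\exp(O(r_0^K)).\qquad∎$$

Cell 0 may contain infinitely many answers, so it needs a separate argument.

**Lemma 3.** Consider countable products $\prod_a[f_{\lambda_a}]$ with all $\lambda_a$ in cell 0 and $\sum_a\lambda_a\le N$ coordinatewise. They form a family of size $e^{O(M)}$.

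*Proof.* For complex $\lambda$ we have $\|[f_\lambda]-1\|_1\le e^{2\|\lambda\|_1}-1$. On the polydisc $|\lambda_k|\le1/(8K)$ this is below $1/3$. There, $\log[f_\lambda]$ is analytic and has norm below 1. By Cauchy's estimate,

$$\log[f_\lambda]=\sum_{r\ne0}(8K\lambda)^rH_r,\qquad\|H_r\|_1\le1.$$

The product therefore equals $\exp(\sum_rb_rH_r)$, where $b_r=\sum_a(8K\lambda_a)^r$. In cell 0 we have $8K\lambda_{a,k}\le1/8$, so $0\le b_r\le64KM^3\,8^{-|r|}$.

Classify the products by the integers $\lfloor4^{|r|}b_r\rfloor$. These vanish for $|r|>\log_2(64KM^3)$, so there are $\exp(O(\log^{K+1}(2M)))=e^{O(M)}$ classes. Fix a representative $P^*$ of a class, with coefficients $b_r^*$. Every member of the class equals

$$P^*\exp\Big(\sum_r(b_r-b_r^*)H_r\Big),\qquad|b_r-b_r^*|\le4^{-|r|}.$$

Give $H_r$ weight $|r|$. Let $V_D$ be spanned by $P^*$ times the monomials in the $H_r$ of weight $D$. Expanding the exponential, the two sums in (2) are at most $\prod_{r\ne0}(1-2^{-\gamma|r|})^{-1}$ and $\exp(\sum_r2^{-|r|})$. Both are constants, and the union rule finishes the proof. ∎

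### A.3 Combining the cells

Call a family of nonnegative integers $(\nu_j)_{j\ne0}$ *admissible* if $\sum_j\nu_jj_k^2\le N_k/w^2$ for every $k$.

**Lemma 4.** For every constant $C_1>0$,

$$\sum_{\text{admissible }(\nu_j)}\ \prod_{j\ne0}\exp(C_1\nu_j^{1/4})\le e^{O(M)}.$$

*Proof.* Put $E_j=\sum_kMj_k^2/N_k$. Admissibility implies $\sum_j\nu_jE_j\le KM/w^2$. The logarithm of the sum in the lemma is therefore at most

$$\frac{KM}{w^2}+\sum_{j\ne0}\psi(E_j),\qquad\psi(E)=\log\sum_{\nu\ge0}\exp(C_1\nu^{1/4}-\nu E).$$

For $E\ge1$ we have $\psi(E)=O(e^{-E})$. For $E\le1$ we have $C_1\nu^{1/4}-\nu E/2\le O(E^{-1/3})$ and $\sum_\nu e^{-\nu E/2}\le3/E$. In that range, $\psi(E)=O(E^{-1/3})$.

By the definition of $M$, every $S\subseteq[K]$ satisfies $\prod_{k\in S}\sqrt{N_k/M}\le M$. Hence

$$\#\{j\ne0:E_j\le E\}\le\prod_k\Big(1+\sqrt{EN_k/M}\Big)-1\le2^KM\max\{E^{1/2},E^{K/2}\}.$$

Group the cells by dyadic values of $E_j$. Those with $E_j\le1$ contribute $O(M)\sum_{i\ge0}2^{-i/2}2^{i/3}=O(M)$. The others contribute $O(M)\sum_{i\ge0}2^{iK/2}e^{-2^i}=O(M)$. ∎

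**Proof of Proposition 1.** First draw a Poisson$(N_k)$ number of responses from each option $k$. The answers then have independent count vectors with laws $f_{\lambda_a}$, where $\lambda_{a,k}=N_kp_k(a)$. The profile has law $P=\prod_{a\ne y}[f_{\lambda_a}]$.

The numbers $\nu_j$ of wrong answers in the nonzero cells are admissible. By Lemma 2, cell $j$ contributes size at most $\exp(C_1\nu_j^{1/4})$ for a constant $C_1$. Apply the product rule across cells and the union rule across admissible families. By Lemmas 3 and 4, the set of all possible laws $P$ has size $e^{O(M)}$.

Conditioning on the sample sizes being exactly $N$ gives

$$P_Q(\varphi)=P(\varphi)\,\frac{f_{\lambda_y}(N-\sum\varphi)}{f_N(N)}.$$

The multiplier is at most $\prod_ke\sqrt{N_k}$. It is constant on each of the $\prod_k(N_k+1)$ sets $\{\varphi:\sum\varphi=x\}$ with $x\le N$. Replace each $V_D$ by the sum of its restrictions to these sets, and take real parts. Since $N_k\le M^3$, dimensions and norms grow by factors $e^{O(M)}$. ∎

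## B How accurate is the learned policy?

We use two standard facts [18, Chapters 3–4]. The sets $\{u>0\}$, for $u$ in a $d$-dimensional function space, have VC dimension at most $d$. Over such a class, the expected largest deviation between probabilities and empirical frequencies in $m$ samples is $O(\sqrt{d/m})$.

**Proof of Proposition 2.** For $|S|=s\ge1$, equation (1) gives

$$\prod_{k\in S}N_k\le\frac{t^s}{c_1\cdots c_s}\le\kappa^sL^{s+2}.$$

Thus $M\le\max\{1,\kappa^{1/3}L\}$. Choose $\kappa$ and $L_0$ so that $CM\le L/10$ in (2). Then $\dim U\le2Je^{0.35L}$.

The record law of any single question is within $\ell^1$ distance $\delta=e^{-0.4L}$ of $U$. Distance to a subspace is convex, so the same holds for the record law of any environment.

Let $\Delta$ be the difference between the record laws of $\mathcal E$ and $\hat{\mathcal E}$, and put $\xi=\|\Delta\|_1$. Let $X$ be the largest empirical deviation under $\mathcal E$ over the sets $\{u>0\}$, $u\in U$. By the choice of $\hat{\mathcal E}$, each such set $A$ has $|\Delta(A)|\le2X+1/m$.

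Pick $u\in U$ with $\|\Delta-u\|_1\le2\delta$. Then

$$\xi\le2\delta+\|u\|_1\le4\delta+\Delta(\{u>0\})-\Delta(\{-u>0\})\le4\delta+4X+2/m.$$

Since $\mathbb EX=O(e^{-0.325L})$, we get $\mathbb E\xi\le e^{-L/4}$ for large $L$.

A $t$-capped policy uses at most $N_k$ responses from option $k$, so it can be run on the logged responses. Two patterns of agreement and correctness with the same profile differ by permutations within the options. They are therefore equally likely under every question.

Consequently, the pattern is uniform given the record, in every environment. The policy's accuracy and its cost divided by $t$ are thus expectations of fixed $[0,1]$-valued functions of the record. Each changes by at most $\xi$. ∎

**Lemma 5.** If $\varepsilon=B/t<1/4$, the loss of the learner is at most

$$4\varepsilon+2\varepsilon^2+\frac1{\varepsilon^3n}+\frac{\mathbb E\xi}{\varepsilon^2}.$$

*Proof.* By Markov's inequality, the last term covers the event $\xi>\varepsilon^2$. Assume $\xi\le\varepsilon^2$. Expected costs in the two environments then differ by at most $\varepsilon B$.

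Take any deployment strategy with accuracy $A$ in $\mathcal E$. Place a given question at a uniformly random position and simulate the other questions from $\mathcal E$. This gives a single-question policy with accuracy $A$ and expected cost at most $B$.

Make this policy abstain rather than spend more than $t$, which loses at most $B/t=\varepsilon$. Then make it skip the question with probability $3\varepsilon$. In $\hat{\mathcal E}$ its expected cost is at most $(1-3\varepsilon)(1+\varepsilon)B\le(1-2\varepsilon)B$, and its accuracy is at least $A-4\varepsilon-\varepsilon^2$.

The planned policy therefore has true accuracy at least $A-4\varepsilon-2\varepsilon^2$. Its true cost per question has mean at most $(1-\varepsilon)B$ and variance at most $tB$. By Chebyshev's inequality, deployment halts early with probability at most $ntB/(\varepsilon nB)^2=1/(\varepsilon^3n)$. ∎

**Upper bound in Theorem 1.** Take $t=\kappa T$. Then $\varepsilon\ge3/L^3$. If $\varepsilon\ge1/4$, the bound is trivial. Otherwise $n\ge L^{12}\ge\varepsilon^{-4}$, and $e^{-L/4}\le\varepsilon^3$ for large $L$. Lemma 5 bounds the loss by $7\varepsilon=O(B/T)$. ∎

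**Upper bound in Theorem 2.** Use the $t$-capped policy that is most accurate in $\hat{\mathcal E}$. By Proposition 2, its expected loss is at most $2e^{-L/4}$. ∎

**Proof of Observation 4.** There are at most $J(t/c_1+1)^{KA}$ possible records. Let $U$ be the space of all functions on them, and restrict $\hat{\mathcal E}$ to environments with at most $A$ answers per question. Take $t=c_1(m/J)^{1/(KA+6)}$. The proof of Proposition 2, with $\delta=0$, gives $\mathbb E\xi=O_{K,A}((c_1/t)^3)=O_{K,A}(\varepsilon^3)$. Also $n\ge m\ge\varepsilon^{-4}$. Lemma 5 gives loss $O_{K,A}(\varepsilon)$. ∎

## C Can any learner do better?

**Proof of Proposition 3.** Let $s$ attain the minimum in (1). Then $T\ge Lc_s$. For $s=1$ this is immediate. For $s>1$, divide $T^s=L^{s+2}c_1\cdots c_s$ by $T^{s-1}\le L^{s+1}c_1\cdots c_{s-1}$.

For $k\le s$ put $\rho_k=\sqrt{T/(Lc_k)}$. These numbers are at least 1 and have product $L$. Let $\ell_k=\lceil16\rho_k\rceil$ and $G=\prod_{k\le s}\{1,\dots,\ell_k\}$. Then $16L\le|G|\le17^KL$.

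By Hoeffding's inequality, a Hamming ball of radius $|G|/4$ contains at most a fraction $e^{-|G|/8}$ of $\{0,1\}^G$. A greedy choice thus gives at least $e^{2L}$ words at pairwise distance at least $|G|/4$.

Set $H=\lceil200\sqrt K\rceil$ and $N_k=2|G|H^2\ell_k^2$ for $k\le s$. Each word $\omega$ defines a tuple as follows.

- For each $j\in G$ with $\omega_j=1$, a *decoy* answer has probability $H^2j_k^2/N_k\le1/(2|G|)$ under option $k\le s$. It has probability zero under the other options.
- The answers $a,b$ have probabilities $1/8,1/16$ under option 1, and $1/16,1/8$ under every other option.
- Under each option, 32 filler answers share the remaining mass equally.

Decoys and fillers have probability at most $1/32$, so properties 1 and 2 hold.

The test draws $N_k$ responses from each option $k\le s$. Since $N_kc_k=O(L\rho_k^2c_k)=O(T)$, it costs at most $C_0T$. It assigns an answer with counts $(X_k)$ to the integer point nearest $(\sqrt{X_k}/H)_{k\le s}$. It sets $\hat\omega_j=1$ exactly when some answer is assigned to $j\in G$.

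A binomial variable with mean $\lambda>0$ satisfies $\mathbb E(\sqrt X-\sqrt\lambda)^2\le\operatorname{Var}(X)/\lambda\le1$. Each decoy therefore misses its own point with probability at most $4K/H^2$. A misplaced decoy corrupts at most two bits, and each of the 34 other answers corrupts at most one. By Markov's inequality,

$$\mathbb P\big(\operatorname{dist}(\hat\omega,\omega)\ge|G|/8\big)\le\frac{64K}{H^2}+\frac{272}{|G|}\le0.01$$

for large $L$. Outside this event, the codeword nearest to $\hat\omega$ is $\omega$.

The empirical distribution $\hat p_1$ of option 1 satisfies $\mathbb E\|\hat p_1-p_1\|_2^2\le1/N_1$. For large $L$, all its entries are within $0.01$ of the truth with probability at least $0.99$. In that case $a$ and $b$ are its most frequent and second most frequent answers. This proves property 3. ∎

**Lower bound in Theorem 1.** Let $\varepsilon=\min\{1,B/(6C_0T)\}$. For each map $\chi:[J]\times\Omega\to\{a,b\}$, define an environment in which the context $z$ is uniform.

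- With probability $1-\varepsilon$ the question is *easy*: every option always returns the correct answer.
- With probability $\varepsilon$ it is *hard*: its tuple $\omega$ is uniform in $\Omega$, and its correct answer is $\chi(z,\omega)$.

A strategy that knows $\chi$ queries option 1 twice and returns the response if the two agree. Otherwise it runs the test of Proposition 3 on fresh responses and answers according to $\chi$. It runs at most $\lfloor2\varepsilon n\rfloor$ tests, and abstains on disagreements once they are used up. On every trajectory it spends at most

$$2c_1n+2\varepsilon nC_0T\le nB.$$

This strategy answers every easy question correctly. On a hard question, the first two responses disagree with probability at least $7/8$.

Let $X\sim\mathrm{Bin}(n,\varepsilon)$ count the hard questions. Since $B/T\ge3/L^3$ and $n\ge L^{12}$, we have $\varepsilon n\ge10^4$ for large $L$. The expected number of hard questions denied a test is at most $\mathbb E(X-\varepsilon n)_+\le\sqrt{\varepsilon n}\le0.01\varepsilon n$. For every $\chi$, therefore,

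$$\mathrm{OPT}\ge1-\varepsilon+\varepsilon\big(\tfrac78\cdot0.98-0.01\big)\ge1-\varepsilon+0.84\,\varepsilon.$$

Now draw the values of $\chi$ independently and uniformly. Reveal to the learner the tuple of every question and the identity of every response. For a hard deployment question, the pair $(z,\omega)$ occurred in training with probability at most $m/(J|\Omega|)\le e^{-L}$.

If the pair did not occur, then $\chi(z,\omega)$ is independent of everything the learner sees, because the response distributions do not depend on $\chi$. The learner is then correct with probability at most $1/2$. Averaged over $\chi$, its accuracy is at most $1-\varepsilon+\varepsilon(1/2+e^{-L})$. Some $\chi$ therefore forces a loss of at least $\varepsilon/4$. ∎

**Lower bound in Theorem 2.** Use the same environments with $\varepsilon=1$. If $t\ge C_0T$, the benchmark runs the test on every question and has accuracy at least $0.98$. The learner's average accuracy is at most $1/2+e^{-L}$. ∎

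## D What follows for patterns and profile likelihood?

**Proof of Corollary 1.** Apply Proposition 1 with $K=1$ and a correct answer of probability zero. Then $M=N^{1/3}$. We claim that for every set $\mathcal A$ of profiles and every $\delta\in(0,1]$,

$$\sum_{\varphi\in\mathcal A}\ \sup_{q:\,q(\mathcal A)\le\delta}q(\varphi)\le5e^{2CM}\delta^{1-\gamma},\tag{5}$$

where an empty supremum is zero.

A $d$-dimensional subspace $V$ of $\ell^1$ has an Auerbach basis. This is a basis of unit vectors in which every $v\in V$ has coefficients of modulus at most $\|v\|_1$. Hence

$$\sum_\varphi\ \sup_{v\in V,\ \|v\|_1\le1}|v(\varphi)|\le d.$$

Let $D=\lceil\log_2(1/\delta)\rceil$, and expand a profile law $q$ with $q(\mathcal A)\le\delta$. The restriction of $v_0+\dots+v_D$ to $\mathcal A$ has norm at most $\delta+e^{CM}2^{-D}\le2e^{CM}\delta$. It lies in a fixed space of dimension at most $2e^{CM}\delta^{-\gamma}$. These terms contribute at most $4e^{2CM}\delta^{1-\gamma}$ to (5). The later terms contribute at most

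$$\sum_{D'>D}e^{CM}2^{-D'}\dim V_{D'}\le e^{2CM}\delta^{1-\gamma}.$$

This proves (5).

For (a), take $\delta=1$ and let $\mathcal A$ contain all profiles. This bounds the worst-case redundancy by $O(N^{1/3})$. The average redundancy is no larger, and it is $\Omega(N^{1/3})$ by [10].

For (b), we follow the argument of [12], with (5) in place of the number of profiles. Let $\mathcal A$ be the set of profiles on which the given estimator is within $\alpha$ of $F(p)$. Then $p(\mathcal A)\ge1-\delta$. If $|F(p_\varphi)-F(p)|>2\alpha$, the estimator fails for $p_\varphi$ throughout $\mathcal A$, so $p_\varphi(\mathcal A)\le\delta$. Also $p(\varphi)\le p_\varphi(\varphi)$. By (5), the failure probability is at most $\delta+5e^{2CM}\delta^{1-\gamma}$. ∎
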